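# Limits of pairwise inference in the exchangeable Gaussian copula model for counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazo, Karlis and Rau reduced the cost of pairwise likelihood inference by sampling pairs at random, and suggested that in some models more variables may mean less variance. We study how far this can go in the exchangeable Gaussian copula model, with positive correlation and a known common count marginal. Suppose there are $d$ variables, and that each observation contributes on average at most $B$ pairs, chosen independently of the data. Put $b=\min(d,B)$, and let $V^*$ be the smallest large-sample variance among all estimating functions that are sums over such pairs. The variance of the pairwise likelihood stays bounded away from zero, however the pairs are weighted. For bounded counts so does $V^*$, although the full likelihood attains order $1/d$ once there are three possible values. For Poisson and negative binomial counts, in contrast, an explicit randomized estimator shows that $V^*=b^{-1+o(1)}$. For Poisson counts the $o(1)$ cannot be removed: $\log(bV^*)$ lies between $(\log b)^{1/5-o(1)}$ and $(\log b)^{2/3+o(1)}$.

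Keywords: composite likelihood; randomization; multivariate count data; estimating functions; lower bounds

## 1 Introduction

Likelihoods for dependent counts are often hard to evaluate, and a common remedy is to base the inference on bivariate marginals (Varin et al., 2011). Mazo et al. (2022) lower the cost further by retaining each (observation, pair) couple with probability $\pi$. They apply the method to Gaussian copulas with Poisson marginals. They also prove consistency in block-structured Gaussian models of growing dimension (their Proposition 6), and raise in their conclusions the possibility that the dimension reduces the variance in particular models. This leads to the question of how much any method that works one pair at a time can gain from additional variables.

For exchangeable Gaussian data the answer is understood. With known variances, the variance of the pairwise likelihood estimator does not vanish as the dimension grows (Cox and Reid, 2004). Other pairwise equations repair this, and composite likelihoods can even be fully efficient in closed exponential families (Mardia et al., 2009). Outside such families, efficiency has been pursued by weighting pairs (Joe and Lee, 2009), selecting them (Ferrari et al., 2016), or optimizing additive estimating functions (Lindsay et al., 2011). To our knowledge, the best possible dependence on the dimension has not been determined for count data.

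The obstacle is a latent factor shared by all pairs, whose effect does not average out. Removing such a factor through moment conditions is called functional differencing (Bonhomme, 2012). It can be impossible for discrete outcomes; see Chamberlain (2010) for binary panels. Dhaene and Weidner (2023) construct approximate moment conditions for finite outcome sets, and observe numerically that they improve as the outcome set grows. Our problem requires upper and lower bounds on the variance cost of such approximations when only two counts may be combined at a time.

We find that the answer depends on the tail of the marginal. With bounded counts, no pairwise estimating function has a variance that vanishes with the dimension. With Poisson or negative binomial counts, $d$ random pairs per observation give variance $d^{-1+o(1)}$. This improves on every weighted or randomized pairwise likelihood by a factor $d^{1-o(1)}$, and matches the full likelihood in the exponent. With Poisson counts, every pairwise estimating function nevertheless loses more than any power of $\log d$.

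Section 2 describes the model and compares the pairwise and full likelihoods. Section 3 states the three main theorems, and Section 4 applies them to standard marginals. Section 5 concludes. All proofs are in the Supplement.

## 2 Pairwise inference in the exchangeable copula model

### 2.1 Definitions

Let $F$ be a known distribution function whose support is either $\{0,\dots,K\}$, with $K\ge1$, or $\{0,1,\dots\}$. Put $t_k=\Phi^{-1}(F(k))$ whenever $F(k)<1$. We observe $n$ independent copies of $X=(X_1,\dots,X_d)$, where
$$X_j=\#\{k:\ t_k<\sqrt\theta\,Z+\sqrt{1-\theta}\,\varepsilon_j\}$$
and $Z,\varepsilon_1,\dots,\varepsilon_d$ are independent standard Gaussian variables. This is the Gaussian copula model with marginals $F$ and common correlation $\theta$.

The true value $\theta_0\in(0,1)$ is fixed, and expectations are taken under it unless indicated. Let $\mathcal A$ be the set of the $A=d(d-1)/2$ pairs. Write $\dot\ell$ for the bivariate score at $\theta_0$, and $I_d$ for the Fisher information of $X$. Positive constants $c,C$ may depend on $F$, $\theta_0$ and fixed exponents, but never on $n$, $d$, $B$ or the estimating function.

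A *kernel* is a square integrable function $h$ of $(X_1,X_2)$. Its *sensitivity* is $D(h)=\mathrm E\,h\dot\ell$.

**Definition 1.** *Let $1\le B\le A$. A pairwise estimating function with budget $B$ is*
$$\psi=\sum_{a\in\mathcal A}W^{(a)}h_a(X^{(a)}),$$
*where the $h_a$ are centered kernels, the real weights $W=(W^{(a)})$ are square integrable and independent of $X$, and the expected number of nonzero weights is at most $B$. Its variance is*
$$V(\psi)=\frac{\mathrm E\,\psi^2}{\big(\sum_a \mathrm E\,W^{(a)}D(h_a)\big)^2},$$
*taken to be infinite if the denominator vanishes. The infimum of $V(\psi)$ is denoted by $V^*(d,B)$.*

This is the usual sandwich variance of $\sqrt n(\hat\theta_n-\theta_0)$ as $n\to\infty$, when each observation receives an independent copy of $W$. The weights may be negative and mutually dependent. The kernels may vary with the pair and with $\theta_0$, $d$ and $B$. The choice $h_a=\dot\ell$ with independent Bernoulli weights gives the variance in Theorem 1 of Mazo et al. (2022).

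Throughout, $b=\min(d,B)$.

### 2.2 Pairwise versus full likelihood in higher dimensions

**Proposition 1.** *For every $F$:*

*(i) if $h_a=\dot\ell$ for all $a$, then $V(\psi)\ge c$ for all choices of weights;*

*(ii) $V^*(d,B)\ge c/b$;*

*(iii) $I_d\le Cd$, and $I_d\ge cd$ if $F$ has at least three support points.*

Part (i) is the count analogue of the observation of Cox and Reid (2004). To see what an improvement requires, take a common centered symmetric kernel $h$ and independent Bernoulli weights with $\pi=B/A$. Each pair overlaps $2(d-2)$ others, and disjoint pairs are independent given $Z$. Hence
$$V(\psi)\le\frac{\operatorname{Var}\mathrm E(h\mid Z)+5b^{-1}\,\mathrm E\,h^2}{D(h)^2}.\tag{1}$$
For standard Gaussian marginals, the kernel $(x_1-x_2)^2-2(1-\theta_0)$ makes the first term vanish. For counts, we must find out how small this term can be made without destroying the sensitivity.

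## 3 The best pairwise method

### 3.1 Bounded counts

For $2\le Q\le d$, let $\mathcal P_Q(\theta)$ be the set of laws of $X$ whose $Q$-dimensional marginals are those of the model at $\theta$.

**Theorem 1.** *Suppose that $F$ has finite support. Then $V^*(d,B)\ge c$. Moreover, for every $Q\ge2$ there is $c_Q>0$ such that, for all $n\ge1$, all $d\ge Q$ and every estimator $\hat\theta_n$,*
$$\sup_{|\theta-\theta_0|\le n^{-1/2}}\ \sup_{P\in\mathcal P_Q(\theta)}\mathrm E_P(\hat\theta_n-\theta)^2\ge c_Q/n .$$

Thus moving from pairs to marginals of any fixed higher order does not help, if the model is trusted only up to that order.

### 3.2 A nearly optimal estimator for unbounded counts

Put $r_k=\log\{\Pr(X_1\ge k)/\Pr(X_1\ge k+1)\}$.

**Assumption 1.** *The support of $F$ is $\{0,1,\dots\}$, and $k(r_{k+1}/r_k-1)\to\alpha-1$ for some $0<\alpha<3/2$.*

This describes regular tails of the form $\exp(-k^{\alpha+o(1)})$.

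The estimator is of the weighted least squares type (Christoffersson, 1975; Hansen, 1982). For $b\ge3$, censor the counts at $k_b=\lceil(\log b)^{2/\alpha}\rceil$. Let $\mathbf o$ be the vector of indicators of the possible unordered censored pairs, with one of them omitted. Define
$$\mathbf p(\theta)=\mathrm E_\theta\,\mathbf o,\qquad \Gamma(\theta)=\operatorname{Var}_\theta\mathrm E_\theta(\mathbf o\mid Z)+b^{-1}\operatorname{Var}_\theta\mathbf o .$$
Sample the (observation, pair) couples independently with probability $\pi=B/A$. Let $\bar{\mathbf o}$ be the average of $\mathbf o$ over the sampled couples, and solve
$$\dot{\mathbf p}(\theta)^\top\Gamma(\theta)^{-1}\{\bar{\mathbf o}-\mathbf p(\theta)\}=0.\tag{2}$$
The data enter only through one contingency table, whose size is polylogarithmic in $b$.

The left side of (2) is smooth. At $(\bar{\mathbf o},\theta)=(\mathbf p(\theta_0),\theta_0)$, its derivative in $\theta$ is $-\dot{\mathbf p}^\top\Gamma^{-1}\dot{\mathbf p}<0$. For fixed $d$ and $B$, the implicit function theorem and the delta method therefore give a consistent, asymptotically normal root. Its variance is $V(\psi)$ for the common kernel
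$$h^*=\dot{\mathbf p}^\top\Gamma^{-1}(\mathbf o-\mathbf p),$$
evaluated at $\theta_0$.

**Theorem 2.** *Suppose that Assumption 1 holds and let $\epsilon>0$. For all sufficiently large $b$, the asymptotic variance of this estimator is at most*
$$b^{-1}\exp\{(\log b)^{2\alpha/3+\epsilon}\}.$$
*In particular, $V^*(d,B)=b^{-1+o(1)}$ as $b\to\infty$.*

The variance is therefore almost inversely proportional to the number of sampled pairs, up to $B=d$. Using all $d(d-1)/2$ pairs does not improve the exponent.

The proof uses the midpoints $(t_k+t_l)/2$. Far in the tail, the curvature of $k\mapsto t_k$ makes them much denser than the thresholds themselves. They are dense enough that a change in $\theta$ cannot be closely imitated by a change in the law of $Z$.

### 3.3 An unavoidable loss

**Theorem 3.** *Suppose that Assumption 1 holds and that $r_k\to\infty$. Let $\epsilon>0$. For all sufficiently large $b$,*
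$$V^*(d,B)\ge b^{-1}\exp\{(\log b)^{1/5-\epsilon}\}.$$

The bound includes the case $B=A$, where all pairs are used with arbitrary kernels. The loss is therefore not caused by randomization.

## 4 Poisson and negative binomial examples

**Proposition 2.** *Poisson and negative binomial distributions satisfy Assumption 1 with $\alpha=1$. For Poisson distributions, $r_k\to\infty$.*

Let $\mathrm{Eff}_d=1/\{I_dV^*(d,A)\}$ be the best efficiency of pairwise estimating functions relative to the full likelihood. Combining the results above gives the following.

**Corollary 1.** *For Poisson marginals, every $\epsilon>0$ and all sufficiently large $d$,*
$$\exp\{-(\log d)^{2/3+\epsilon}\}\le \mathrm{Eff}_d\le\exp\{-(\log d)^{1/5-\epsilon}\}.$$
*The lower bound is reached by (2) with $B=d$, and also holds for negative binomial marginals. If either marginal is censored at a fixed level $K\ge2$, then $\mathrm{Eff}_d=O(1/d)$. In all these cases, every weighted or randomized pairwise likelihood has efficiency $O(1/d)$.*

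## 5 Conclusions

In this model, the randomized pairwise likelihood can be improved by a factor $b^{1-o(1)}$ for Poisson or negative binomial counts, without changing the sampling scheme. No pairwise estimating function can achieve a larger exponent. For bounded counts, at most a constant factor is available.

The results have limits. The marginals are known and identical, and the variances are limits in $n$ taken before $b$ grows. The gain is established using rare cells, so large samples may be needed to observe it. The model serves as a benchmark, since its full likelihood is a one-dimensional integral. The second-order exponents $1/5$ and $2/3$ do not match, and Theorem 3 does not cover negative binomial marginals. We also do not know whether the restriction $\alpha<3/2$ is necessary.

# Supplement

## A Proofs of the theorems

Write $\|\cdot\|$ for the $L^2$ norm under $\theta_0$. Let $\phi_\tau$ be the $N(0,\tau)$ density, and put $\gamma=\phi_{1/2}$. Set
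$$U=\sqrt{\theta_0/(1-\theta_0)}\,Z,\qquad Y_j=U+\varepsilon_j,\qquad y_k=t_k/\sqrt{1-\theta_0},$$
so that $X_j>k$ if and only if $Y_j>y_k$. Let $p_k(u)=\Pr(X_1=k\mid U=u)$. For a symmetric kernel $h$, define
$$N_0(h)=\|\mathrm E(h\mid U)\|,\qquad N_1(h)=\|\mathrm E(h\mid U,X_1)\|.$$

Changing $\theta$ amounts to giving $U$ the variance $\theta/(1-\theta_0)$ and each $\varepsilon_j$ the variance $(1-\theta)/(1-\theta_0)$, with the $y_k$ fixed. Using the score of these latent variables, we get, for symmetric $h$,
$$D(h)=\frac{\mathrm E\,h\,(Z^2-1)}{2\theta_0}-\frac{\mathrm E\,h\,(\varepsilon_1^2-1)}{1-\theta_0}.\tag{S1}$$

Let $S=(Y_1+Y_2)/2$. Its variance is $v/2$, where $v=(1+\theta_0)/(1-\theta_0)>1$. The variable $(Y_1-Y_2)/2$ has density $\gamma$ and is independent of $(S,U)$.

The *corner* of the indices $k,l$ is $(s,\delta)=((y_k+y_l)/2,\ |y_l-y_k|/2)$, and $s$ is called a *midpoint*. Put $O_{kl}=\mathbf 1\{X_1>k,\ X_2>l\}$ and $\kappa_\delta(t)=\cosh(2\delta t)e^{-t^2}$. Integrating over $(Y_1-Y_2)/2$ gives
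$$\begin{aligned}\mathrm E(O_{kl}\mid S,U)&=\mathbf 1\{S>s\}\big[\Phi(\sqrt2(S-y_k))+\Phi(\sqrt2(S-y_l))-1\big]\\&=2\gamma(\delta)\int_0^{(S-s)_+}\kappa_\delta(t)\,\mathrm dt.\end{aligned}\tag{S2}$$
The derivative of a standard bivariate normal orthant probability with respect to the correlation is the density at its vertex (Plackett, 1954). Hence
$$D(O_{kl})=2\gamma(\delta)q(s),\qquad q(s):=\frac{\phi_{v/2}(s)}{4(1-\theta_0)}=q(0)e^{-s^2/v}.\tag{S3}$$

We use four lemmas, proved in Section C. The second adapts the elementary gap argument for sums of two squares (Bambah and Chowla, 1947). The last two are versions of classical tools, namely biorthogonal functions built from canonical products, and propagation of smallness.

**Lemma A.1.** *Let $\psi$ have budget $B$, and let $h_W$ be the symmetrization of the kernel $\sum_aW^{(a)}h_a$. Then $V(\psi)=\|\psi\|^2/\{\mathrm E\,D(h_W)\}^2$, and*
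$$\mathrm E\,N_0(h_W)\le\|\psi\|,\qquad \mathrm E\,N_1(h_W)\le\sqrt{2b}\,\|\psi\|.$$

**Lemma A.2.** *Under Assumption 1, $y_k=k^{\alpha/2+o(1)}$, $y_{k+1}-y_k\to0$, and $y_k(y_{k+1}-y_k)\sim r_k/(1-\theta_0)$. As $s\to\infty$, there is a corner $(s',\delta')$ with*
$$|s'-s|\le s^{1-3/\alpha+o(1)},\qquad \delta'\le s^{1-1/\alpha+o(1)}.$$

**Lemma A.3.** *Under the hypotheses of Theorem 3, for each $C_1>0$ there are $c,C>0$ with the following property. Every finite sum $f(u)=\beta+\sum_k\beta_k\Phi((u-y_k)/\sqrt\varsigma)$, with $1/2\le\varsigma\le1$, satisfies*
$$|\beta_k|\le C\exp\Big\{\Big(\frac1{2\varsigma}-c\Big)y_k^2\Big\}\Big(\int f(u)^2e^{-C_1u^2}\mathrm du\Big)^{1/2}.$$

**Lemma A.4.** *Let $0<\xi\le\rho$, $L\ge0$ and $x\in\mathbf R$. Let $f$ be entire, with $|f|\le M$ on $|z-x|\le4\rho$. If the root mean square of $f$ on $[x-\xi,x+\xi]$ is at most $Me^{-L}$, then, with absolute constants,*
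$$|f(z)|\le CM\exp\{-cL/\log(4\rho/\xi)\},\qquad |z-x|\le\rho.$$

### Proof of Theorem 1

We first show that the functions $\Phi(u-y_k)$, $k<K$, are algebraically independent. We use the following theorem of Ostrowski (1946). Let $\mathcal K$ be a field of meromorphic functions that contains the constants and is closed under differentiation. If functions with derivatives in $\mathcal K$ are algebraically dependent over $\mathcal K$, then some nontrivial linear combination of them, with constant coefficients, lies in $\mathcal K$.

Take for $\mathcal K$ the quotients of finite linear combinations of the functions $e^{\beta u^2+\beta'u}$, with $\beta,\beta'$ real. As $u\to-\infty$, each nonzero element is asymptotic to a multiple of one such function. A nontrivial combination of the $\Phi(u-y_k)$ is instead asymptotic to a multiple of some $\phi_1(u-y_k)/|u|$. It is therefore not in $\mathcal K$, which proves the independence.

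The distinct monomials $\prod_{j\le i}\Phi(U-y_{k_j})$, $0\le i\le Q$, thus have an invertible Gram matrix. So their span contains a function $g_\theta(U)$, smooth in $\theta$, such that
$$\mathrm E\Big[(1+g_\theta)\prod_{j\le i}\Phi(U-y_{k_j})\Big]=\Pr\nolimits_\theta(X_1>k_1,\dots,X_i>k_i)$$
for all of them. We have $g_{\theta_0}=0$, $\mathrm E\,g_\theta=0$, and $\sup|g_\theta|\le C|\theta-\theta_0|$ near $\theta_0$.

For such $\theta$, multiply the density of $U$ by $1+g_\theta$. The resulting law of $X$ belongs to $\mathcal P_Q(\theta)$. Its chi-square divergence from the true law is at most $C(\theta-\theta_0)^2$, whatever $d$.

Take $\theta-\theta_0$ to be a small multiple of $n^{-1/2}$. The laws of the two samples are then within total variation distance $1/2$. Le Cam's two-point bound gives a risk of at least $(\theta-\theta_0)^2/16$ under one of them.

Finally, with $Q=2$ we have $\mathrm E_\theta h=\mathrm E\,h(1+g_\theta)$. Differentiating gives $|D(h)|\le CN_0(h)$, and Lemma A.1 yields $V^*\ge c$. $\square$

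### Proof of Theorem 2

Put $J=\dot{\mathbf p}^\top\Gamma^{-1}\dot{\mathbf p}$ and $g(U)=\mathrm E(h^*\mid U)$. Then
$$J=D(h^*)=\|g\|^2+\|h^*\|^2/b,$$
so by (1) the variance is at most $5/J$. We must bound $\eta:=\sqrt{J/b}$, which depends only on $b$, from below.

Fix $\nu\in(2\alpha/3,1)$, and put $R=\sqrt{\log b}$ and $T=R^\nu$. All limits are taken as $b\to\infty$.

*Step 1: an approximate equation at the corners.* Since $J\le\|h^*\|\,\|\dot\ell\|\le C\sqrt{bJ}$, we have $\|g\|\le Ce^{R^2/2}$. Also $\|h^*/b\|\le\eta$. By the definition of $h^*$ and by symmetry, every function $h$ of the censored pair satisfies
$$D(h)=\mathrm E\,hg+\mathrm E\,hh^*/b .$$
Let $G(s)=\mathrm E[g(U)(S-s)_+]$. Apply the identity to $O_{kl}$, using (S2), (S3) and
$$\int_0^x\kappa_\delta(t)\,\mathrm dt=x+\int_0^\infty\kappa_\delta'(t)(x-t)_+\,\mathrm dt,\qquad x\ge0.$$
Since $\|O_{kl}\|^2\le\Pr(S>s)$, we obtain
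$$\Big|G(s)+\int_0^\infty\kappa_\delta'(t)G(s+t)\,\mathrm dt-q(s)\Big|\le C\eta\,e^{\delta^2-s^2/(2v)}\tag{S4}$$
at every corner with $s\ge0$ and indices below $k_b$. The corners used below have $s+\delta=O(R)$. By Lemma A.2 their indices are at most $(\log b)^{1/\alpha+o(1)}$, which is less than $k_b$.

*Step 2: a weighted derivative bound.* The formula $G(z)=\int_0^\infty t\,\mathrm E[g(U)\gamma(z+t-U)]\,\mathrm dt$ extends $G$ to an entire function, with
$$|G(x+i\tau)|\le Ce^{R^2/2+\tau^2}\|(S-x)_+\|.$$
The last norm is at most $C(1+|x|)$ for $x\le0$, and at most $Ce^{-x^2/(2v)}$ for $x\ge0$.

Put $\lambda=2T/v$ and $\omega=4(\log R)/T$, and define
$$w(z)=q(T)^{-1}\exp\{\lambda(z-T)-e^{-\omega(z-T)}\},\qquad f=Gw.$$
On the strip $|\operatorname{Im}z|\le1/\omega$, the real part of $e^{-\omega(z-T)}$ is positive. On this strip, for large $b$,
$$|f(z)|\le\exp\{R^2/2+CT^2-\operatorname{Re}e^{-\omega(z-T)}\}\le e^{R^2}.$$
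For real $s\le T/2$ we have $e^{-\omega(s-T)}\ge R^2$, so $|f(s)|\le1$. For $s\ge2\sqrt v\,R$ we have $|f(s)|\le Ce^{R^2/2-s^2/(2v)+\lambda s}\le1$. Thus $|f|\le1$ on the real line outside $\mathcal I=[T/2,\ 2\sqrt v\,R]$.

Let $M=\max(1,\sup_{\mathbf R}|f|)$ and $\Omega=\omega R^2$. The three-lines theorem gives $|f(z)|\le Me^{\Omega|\operatorname{Im}z|}$ on the strip. Cauchy's estimate on circles of radius $1/\Omega$ then gives
$$\sup_{\mathbf R}|f'|\le eM\Omega.\tag{S5}$$

*Step 3: corners near the diagonal determine $f$.* Multiply (S4) by $w(s)$. For $\delta\le\lambda/8$, the right side becomes at most $\eta e^{C_0T^2}$, for a constant $C_0$.

Suppose, for a contradiction, that $\eta e^{C_0T^2}\to0$ along some sequence $b\to\infty$. Then, uniformly over these corners,
$$f(s)+\int_0^\infty\kappa_\delta'(t)\frac{w(s)}{w(s+t)}f(s+t)\,\mathrm dt=(qw)(s)+o(1).\tag{S6}$$
The function $(qw)(s)=\exp\{-(s-T)^2/v-e^{-\omega(s-T)}\}$ is at most one and has a bounded derivative. Moreover, $w(s)/w(s+t)\le e^{-\lambda t}$, so
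$$\Big|\kappa_\delta'(t)\frac{w(s)}{w(s+t)}\Big|\le(2\delta+2t)e^{-3\lambda t/4}.\tag{S7}$$

For each $s\in\mathcal I$, Lemma A.2 provides a corner $(s',\delta')$ with
$$\Omega|s'-s|\le R^{2-3\nu/\alpha+o(1)}\to0,\qquad \delta'\le R^{\max(0,\,1-1/\alpha)+o(1)}=o(\lambda).$$
At this corner, (S7) shows that the integral in (S6) is $o(M)$. By (S5), $f(s)-f(s')=o(M)$. Hence $\sup_{\mathcal I}|f-qw|=o(M)$.

It follows that $M\le1+o(M)$. Therefore $M$ is bounded, and
$$\sup_{\mathcal I}|f-qw|\to0.\tag{S8}$$

*Step 4: a distant corner gives a contradiction.* Let $y_k$ and $y_l$ be the first and last thresholds in $[T-\lambda/8,\ T+\lambda/8]$. This interval lies above $3T/4$, and the spacings tend to zero. So the corner satisfies $s-T\to0$ and $\delta/\lambda\to1/8$.

By (S6) and (S8), the integral in (S6) tends to zero at this corner. On the other hand, the right side of (S7) has bounded integral, of which only $o(1)$ comes from $t>1$. We may therefore replace $f$ by $qw$ in the integral, at a cost $o(1)$. The substitution $x=\lambda t$ then gives
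$$(qw)(s)\int_0^\infty\kappa_\delta'(t)e^{-(2st+t^2)/v}\,\mathrm dt\ \longrightarrow\ \frac1e\int_0^\infty\frac{\sinh(x/4)}{4}e^{-x}\,\mathrm dx=\frac1{15e}.$$
This is a contradiction.

Hence $\eta\ge ce^{-C_0T^2}$ for large $b$, and $5/J\le Cb^{-1}\exp\{2C_0(\log b)^\nu\}$. The bound follows because $\nu$ is arbitrarily close to $2\alpha/3$. Proposition 1(ii) gives the matching exponent. $\square$

### Proof of Theorem 3

Fix $0<\nu<1/5$, and again put $R=\sqrt{\log b}$ and $T=R^\nu$. We show that, for large $b$, every symmetric kernel satisfies
$$|D(h)|\le e^{-cT^2}\{N_1(h)+\sqrt b\,N_0(h)\}.\tag{S9}$$
Lemma A.1 then gives $V^*\ge e^{2cT^2}/(6b)$, which proves the theorem.

Both sides of (S9) are homogeneous and continuous in $L^2$. We may therefore assume that $h$ depends only on counts censored at some finite level, that $N_1(h)\le1$, and that $N_0(h)\le e^{-R^2/2}$. No constant below depends on that level.

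By Lemma A.2, the spacings are bounded, $y_k-y_{k-1}\ge c/(1+|y_k|)$, and $k\le C(1+y_k^2)$. Put $\beta_{kl}=h(k+1,l)-h(k,l)$. Let $H$ be the step function such that $h(X_1,X_2)=H(Y_1,Y_2)$.

*Step 1: a growth bound.* Let
$$f_l(u)=\mathrm E\{h(X_1,l)\mid U=u\}=h(0,l)+\sum_k\beta_{kl}\Phi(u-y_k).$$
We have $\sum_l\mathrm E\,f_l(U)^2p_l(U)=N_1(h)^2\le1$. The spacing bound gives $p_l(u)\ge c\exp(-3y_l^2/4-Cu^2)$. Hence $\int f_l^2e^{-C_1u^2}\mathrm du\le Ce^{3y_l^2/4}$ for some $C_1$, and Lemma A.3 yields
$$|\beta_{kl}|\le C\exp\{(1/2-c)y_k^2+3y_l^2/8\}.\tag{S10}$$
By symmetry,
$$h(k,l)-h(0,0)=\sum_{j<k}\beta_{jl}+\sum_{j<l}\beta_{j0}.\tag{S11}$$
Consequently, for some $c_0>0$,
$$|H(y,y')-h(0,0)|\le C\exp\{(1/2-c_0)(y^2+y'^2)\}.\tag{S12}$$
In particular, $\mathrm E(h\mid U=u)=h(0,0)+O(1)$ for $|u|\le1$. Since $N_0(h)\le1$, it follows that $|h(0,0)|\le C$.

*Step 2: the smoothed conditional mean given $S$ is small.* Let $m(s)=\int H(s+x,s-x)\gamma(x)\,\mathrm dx$, which is $\mathrm E(h\mid S=s)$. By Step 1, $|m(s)|\le Ce^{(1-2c_0)s^2}$. Hence
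$$\hat m(z)=\int m(s)e^{2sz-s^2}\,\mathrm ds$$
is entire and bounded by $Ce^{C(\operatorname{Re}z)^2}$.

For real $u$, we have $\hat m(u)=e^{u^2}\mathrm E(h\mid U=u)/\gamma(0)$. Its root mean square on $[-\rho,\rho]$, for $\rho\ge1$, is thus at most $Ce^{C\rho^2-R^2/2}$. Apply Lemma A.4 with $\xi=\rho=c_1R$ and $c_1$ small. This gives $|\hat m(z)|\le e^{-cR^2}$ for $|z|\le c_1R$.

The Fourier transform of $m(s)e^{-s^2}$ is therefore at most $e^{-cR^2}$ on $[-2c_1R,2c_1R]$, and at most $C$ everywhere. For $0<\tau\le1/4$, the function $s\mapsto e^{s^2}\phi_\tau(x-s)$ is a normal density of variance at least $\tau$, multiplied by a factor of at most $2e^{2x^2}$. Parseval's identity gives
$$|(m*\phi_\tau)(x)|\le C\tau^{-1/2}\exp(2x^2-c\tau R^2).\tag{S13}$$

*Step 3: the kernel is nearly constant below level $T$.* We have the finite expansion
$$h=h(0,0)+\sum_k\beta_{k0}\big(\mathbf 1\{X_1>k\}+\mathbf 1\{X_2>k\}\big)+\sum_{k,l}(\beta_{k,l+1}-\beta_{kl})O_{kl},$$
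in which the coefficients of $O_{kl}$ are symmetric. Put $l(k,x)=\#\{l:\ y_l<2x-y_k\}$. By (S2) and telescoping, on any interval that contains $x$ and no midpoint, $m$ coincides with an entire function
$$m_x(z)=\text{constant}+2\sum_k\beta_{k,l(k,x)}\Phi(\sqrt2(z-y_k)).$$
For $|x|\le T$, (S10) bounds the $k$th coefficient by $e^{y_k^2/2+CT^2}$. Also $|\gamma(z-y_k)|\le Ce^{-3y_k^2/4+C|z|^2}$ and $|m(x)|\le e^{CT^2}$. Integrating $m_x'$ from $x$, we find
$$|m_x(z)|\le\exp\{C(T^2+|z|^2)\}.\tag{S14}$$

Now fix $k,l$ with $y_k,y_l\le T$. The set of $x\in[-T,T]$ with $l(k,x)=l$ contains an interval of length $c/T$. This interval contains at most $CT^2$ midpoints. Indeed, only $O(T^2)$ thresholds can be involved, and by the spacing bound each has $O(1)$ partners. It therefore contains an interval $[x-2\xi,x+2\xi]$ free of midpoints, with $\xi=c/T^3$.

Put $\tau=\xi/R$ and $f=m_x*\phi_\tau$. This function obeys a bound of the form (S14). On $[x-\xi,x+\xi]$, it differs from $m*\phi_\tau$ by at most $\exp(CT^2-c\xi^2/\tau)$. We have
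$$\xi^2/\tau=\tau R^2=\xi R=cT^{1/\nu-3},\qquad 1/\nu-3>2.$$
By (S13), $|f|\le e^{-c\xi R}$ on $[x-\xi,x+\xi]$.

Apply Lemma A.4 with $\rho=T\log T$. On $[-\rho/2,\rho/2]$ we get
$$|f|\le C\exp(C\rho^2-c\xi R/\log T)\le e^{-\rho^2}.$$
Outside this interval, use (S14). For a large constant $C_1$, this gives $\int f^2e^{-C_1u^2}\mathrm du\le e^{-c\rho^2}$.

The function $f$ has the form required in Lemma A.3, with $\varsigma=1/2+\tau$, and its $k$th coefficient is $2\beta_{kl}$. Thus $|\beta_{kl}|\le e^{CT^2-c\rho^2}$. By (S11), for large $b$,
$$|H(y,y')-h(0,0)|\le e^{-T^2}\quad\text{whenever } y,y'\le T-1.\tag{S15}$$

*Step 4: the sensitivity is small.* The first term of (S1) is at most $CN_0(h)\le Ce^{-R^2/2}$ in absolute value. For the second, split according to whether $|U|>c_2T$, with $c_2$ to be chosen.

Since $\mathrm E(h\mid U,\varepsilon_1)=\mathrm E(h\mid U,X_1)$, the event $|U|>c_2T$ contributes at most $CN_1(h)\Pr(|U|>c_2T)^{1/2}$.

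On the complementary event we may subtract $h(0,0)$ from $h$, because $\varepsilon_1^2-1$ is centered and independent of $U$. The region $Y_1,Y_2\le T-1$ then contributes $O(e^{-T^2})$, by (S15). On the remaining region, use (S12) and
$$\phi_1(y-u)\le C\exp\{-(1-c_0)y^2/2+Cu^2\}.$$
The contribution is at most $C\exp(Cc_2^2T^2-cT^2)$, with $c$ and $C$ independent of $c_2\le1$. Taking $c_2$ small proves (S9). $\square$

## B Proofs of the propositions

### Proof of Proposition 1

(i) Here $h_W$ is a multiple of $\dot\ell$. By Lemma A.1, it suffices to show that $N_0(\dot\ell)>0$.

Choose $u_0\le y_0$ at which the series $\mathrm E(\dot\ell\mid U=u)=\sum_{k,l}\dot\ell(k,l)p_k(u)p_l(u)$ converges absolutely. For $u\le u_0$, we have $p_k(u)\le2p_k(u_0)$ for all $k$. By dominated convergence, the series tends to $\dot\ell(0,0)$ as $u\to-\infty$. This limit is positive by Plackett's formula.

(ii) Formula (S1) gives $|D(h)|\le CN_1(h)$. Apply Lemma A.1.

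(iii) The information in the latent variables is $1/(2\theta_0^2)+d/\{2(1-\theta_0)^2\}$, which bounds $I_d$ from above.

For the lower bound, let $\hat x_k$ be the fraction of coordinates exceeding $k$, for $k=0,1$. Given $Z$, its mean under $\theta$ is $x_k=\Phi((\sqrt\theta Z-t_k)/\sqrt{1-\theta})$. Hence
$$\Phi^{-1}(x_0)-\Phi^{-1}(x_1)=(t_1-t_0)/\sqrt{1-\theta}.$$
Let $\chi\ge0$ be smooth and compactly supported in $(0,1)^2$, with $\mathrm E\,\chi(x_0,x_1)>0$. Put
$$\Psi(x)=\chi(x)\{\Phi^{-1}(x_0)-\Phi^{-1}(x_1)-(y_1-y_0)\}.$$
Under $\theta_0$, this Lipschitz function vanishes at the conditional mean, so $\mathrm E\,\Psi(\hat x)^2\le C/d$.

The conditional expectation of $\Psi(\hat x)$ given $Z$ is the Bernstein polynomial of $\Psi$ on the triangle $0\le x_1\le x_0\le1$. Its gradient converges uniformly to that of $\Psi$. Therefore, as $d\to\infty$,
$$\partial_\theta\mathrm E_\theta\Psi(\hat x)\big|_{\theta_0}\to\frac{(t_1-t_0)\,\mathrm E\,\chi(x_0,x_1)}{2(1-\theta_0)^{3/2}}>0.$$
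The Cramér–Rao inequality gives $I_d\ge cd$ for large $d$. For the remaining values, use $I_d\ge I_2>0$. $\square$

### Proof of Proposition 2

Write $\Pr(X_1\ge k)=\Pr(X_1=k)\Sigma_k$.

For the Poisson law with mean $\mu$, we have $\Sigma_k=1+\mu/k+O(k^{-2})$. Hence $r_k=\log((k+1)/\mu)+O(k^{-2})$.

For the negative binomial law, successive probabilities have ratio $\xi(k+\mu)/(k+1)$, with $0<\xi<1$ and $\mu>0$. Thus
$$\Sigma_k=\sum_{j\ge0}\xi^j\prod_{i=1}^j\Big(1+\frac{\mu-1}{k+i}\Big)=\frac1{1-\xi}+\frac{(\mu-1)\xi}{(1-\xi)^2k}+O(k^{-2}),$$
and $r_k=-\log\xi-(\mu-1)/k+O(k^{-2})$.

In both cases, $k(r_{k+1}/r_k-1)\to0$. $\square$

## C Proofs of the lemmas in Section A

### Proof of Lemma A.1

The formula for $V(\psi)$ follows from the symmetry of $\dot\ell$.

Fix $W$, and let $d_W$ be the number of variables that belong to a pair with nonzero weight. We have $\mathrm E(\psi\mid U)=\mathrm E(h_W\mid U)$. Put
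$$\psi_j(U,X_j)=\mathrm E(\psi\mid U,X_j)-\mathrm E(\psi\mid U).$$
At most $d_W$ of these functions are nonzero. The $X_j$ are independent and identically distributed given $U$, so Bessel's inequality gives
$$N_0(h_W)^2+\sum_j\|\psi_j\|^2\le\mathrm E(\psi^2\mid W).$$
Moreover, $\sum_j\psi_j(U,X_1)=2\{\mathrm E(h_W\mid U,X_1)-\mathrm E(h_W\mid U)\}$. Hence
$$4\{N_1(h_W)^2-N_0(h_W)^2\}\le d_W\sum_j\|\psi_j\|^2,$$
and so $N_1(h_W)^2\le d_W\,\mathrm E(\psi^2\mid W)$.

Now average over $W$, using the Cauchy–Schwarz inequality and $\mathrm E\,d_W\le\min(d,2B)\le2b$. $\square$

### Proof of Lemma A.2

Assumption 1 gives $r_k=k^{\alpha-1+o(1)}$ and $(k+1)r_{k+1}-kr_k\sim\alpha r_{k+1}$. By summation,
$$L_k:=\sum_{j\le k}r_j=-\log\Pr(X_1>k)\sim kr_k/\alpha .$$
We have $t_k=\Lambda(L_k)$, where $\Lambda$ is the inverse of $-\log(1-\Phi)$. The normal hazard rate at $t$ is asymptotic to $t$, and its derivative tends to one. Therefore
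$$\Lambda(L)\sim\sqrt{2L},\qquad \Lambda'(L)\sim\frac{\Lambda(L)}{2L},\qquad \Lambda''(L)\sim-\frac{\Lambda(L)}{4L^2}.$$
Taylor's formula now gives
$$y_{k+1}-y_k\sim\frac{\alpha y_k}{2k},\qquad y_{k+1}-2y_k+y_{k-1}\sim-\frac{\alpha(2-\alpha)y_k}{4k^2}.$$
The first three assertions follow.

Given a large $s$, choose $k$ with $y_{k-1}<s\le y_k$, so that $k=s^{2/\alpha+o(1)}$. Let $s_j=(y_{k-j}+y_{k+j})/2$. For $j=O(\sqrt k)$, summing second differences shows that $s_j-s_{j+1}$ is positive and of exact order $(2j+1)y_k/k^2$.

Starting from $s_0=y_k$, the sequence therefore passes below $y_{k-1}$ within $C\sqrt k$ steps, each of length at most $Cy_kk^{-3/2}$. One of its terms is within this distance of $s$. The corresponding corner has $\delta'\le Cy_kk^{-1/2}$. $\square$

### Proof of Lemma A.3

Define
$$P_k(z)=\prod_{l\ne k}\Big(1-\frac{(z-y_k)^4}{(y_l-y_k)^4}\Big),$$
so that $P_k(y_l)=\mathbf 1\{k=l\}$.

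Let $\zeta>0$. Since $y_l(y_{l+1}-y_l)\to\infty$, the number $\mathcal N(t)$ of indices $l\ne k$ with $|y_l-y_k|\le t$ is at most $2t\{C_\zeta+\zeta(|y_k|+t)\}$. With $\rho=|z-y_k|$, it follows that
$$\log|P_k(z)|\le\int_0^\infty\frac{4\rho^4\,\mathcal N(t)}{t(t^4+\rho^4)}\,\mathrm dt\le C\rho\,(C_\zeta+\zeta|y_k|+\zeta\rho),$$
where $C$ is absolute. By Cauchy's estimate, for every $\zeta>0$,
$$|P_k(z)|+|P_k'(z)|\le C_\zeta'\exp\{\zeta(y_k^2+|z|^2)\}.$$

Put $\tau=1/(2C_1+2)$ and $\omega=\tau/(\tau+\varsigma)$. With $Z,Z'$ independent standard Gaussian variables, define
$$\chi(u)=\phi_\tau(u)\,\mathrm E\,P_k\big((u+i\sqrt{\omega\varsigma}\,Z)/\omega\big).$$
For small $\zeta$, we have $|\chi(u)|+|\chi'(u)|\le C\exp(\zeta y_k^2-C_1u^2)$.

Use the identity $\phi_\tau(u)\phi_\varsigma(y-u)=\phi_{\tau+\varsigma}(y)\phi_{\omega\varsigma}(u-\omega y)$ and the mean value property of entire functions. They give
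$$\int\chi(u)\phi_\varsigma(y-u)\,\mathrm du=\phi_{\tau+\varsigma}(y)\,\mathrm E\,P_k\big(y+\sqrt{\varsigma/\omega}\,(Z'+iZ)\big)=\phi_{\tau+\varsigma}(y)P_k(y).$$
Therefore
$$\beta_k\phi_{\tau+\varsigma}(y_k)=\int f'\chi=-\int f\chi'.$$
The Cauchy–Schwarz inequality gives the stated bound with the coefficient $1/\{2(\tau+\varsigma)\}+\zeta$ in front of $y_k^2$. For small $\zeta$ this is at most $1/(2\varsigma)-c$, uniformly in $\varsigma$. $\square$

### Proof of Lemma A.4

Let $j=\lfloor L/\log(4\rho/\xi)\rfloor$, and let $\Pi$ be the Taylor polynomial of $f$ at $x$ of degree $j$. By Cauchy's estimates, $|f-\Pi|$ is at most $M(\xi/4\rho)^j$ on $[x-\xi,x+\xi]$, and at most $M4^{-j}$ on $|z-x|\le\rho$.

The root mean square of $\Pi$ on the interval is thus at most $2M(\xi/4\rho)^j$. Expansion in Legendre polynomials shows that its maximum there is at most $j+1$ times as large. By Bernstein's inequality for the growth of a polynomial off an interval, its maximum on the disc is larger by a factor of at most $(3\rho/\xi)^j$. Hence, on the disc,
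$$|f|\le2M(j+1)(3/4)^j+M4^{-j}\le CMe^{-cj}.\qquad\square$$
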